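# Weighted Matroid Matching without a Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time algorithm for the weighted matroid matching problem that accesses the matroid only through an independence oracle. The one assumption is that the matroid is representable over some division ring; neither the ring nor the representation is given. For arbitrary matroids the problem needs exponentially many oracle calls, and the algorithm of Iwata and Kobayashi for the linear case needs a representing matrix over a field. Our algorithm maintains a dual solution in which the chains used for fractional matroid matching are nested along a tree. Only the tree and its integer labels are stored, while the chains appear in the analysis alone.

## 1 Introduction

Consider a matroid whose ground set is partitioned into $m$ pairs. A set of pairs is a **matching** if its union is independent. In the **weighted matroid matching problem**, also called weighted matroid parity, each pair $e$ has an integer weight $c_e$, and we look for a matching of maximum weight.

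The fractional relaxation of this problem, due to Vande Vate [21], is well understood in the oracle model. Gijswijt and Pap [8] solved its weighted version for arbitrary matroids. Fujishige, Király, Makino, Takazawa and Tanigawa [5] extended this to polyhedra defined by submodular functions on diamonds, and thereby minimized such functions from a value oracle.

The integer problem behaves differently. Jensen and Korte [12] and Lovász [17] proved that it needs exponentially many independence queries, even for unit weights. For general matroids there are approximation schemes, both without weights [14] and with weights [22]. For a matroid given by a matrix, Lovász [16, 17] found a min-max theorem and a polynomial algorithm for unit weights, and faster algorithms followed; see [6, 10]. The weighted problem over a field was solved by Iwata and Kobayashi [11], who report an independent solution by Pap. They note that the min-max theory extends beyond explicitly represented matroids, and leave such extensions of the weighted problem for future work.

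These exact algorithms compute with the matrix, and they create vectors that are not elements of the matroid. It is therefore natural to ask whether the problem is easy because a representation is *known*, or because one *exists*. We show that existence is enough.

**Theorem 1.** *There is a randomized algorithm that, given an independence oracle for a matroid on $m$ pairs and integer weights $c$, returns a matching. Its running time is polynomial in $m$ and the encoding length of $c$, and the number of oracle calls is polynomial in $m$. If the matroid is representable over a division ring, then the matching has maximum weight with probability at least $1/2$.*

Repetition makes the error probability exponentially small. We are not aware of a published polynomial bound in this model, even for unit weights. The theorem has the following consequences.

**Corollary 2.** *A maximum weight matching can be found in randomized polynomial time in each of the following settings.*

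(a) *We are given a value oracle for $f(F)=\dim\sum_{e\in F}\ell_e$, where the $\ell_e$ are unknown two-dimensional subspaces of a vector space over a division ring. A set $F$ is a matching if $f(F)=2|F|$.*

(b) *The matroid is formed by the columns of a matrix over the free skew field, whose entries are linear forms in noncommuting variables with rational coefficients.*

We outline the method and the ideas it borrows. As in [5, 8], a weighted chain reduces the problem to an unweighted one in a direct sum of minors. As in [5], a scaling technique that carries the dual solution from one scale to the next makes the running time polynomial. We nest the chains along a tree of blossoms in the sense of Edmonds [3]. The changes of basis that this requires play the role of the new vertices of [6, 11]. With the dual solution we keep optimal near-perfect solutions, whose connection with blossoms in graphs was used by Cygan, Gabow and Sankowski [2]. Bérczi, Király, Yamaguchi and Yokoi [1] emulated a search by testing explicit sets for weighted matroid intersection under a rank sum oracle.

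The main difficulty is that the oracle cannot recognize blossoms. For instance, three coplanar lines have the same rank function whether they form a triangle or pass through one point. We therefore form blossoms that may be too large, and split them when this becomes visible. Random perturbation, in the manner of [13, 18], keeps the number of relevant bases polynomial. To prove that our dual steps are valid, we add artificial lines and apply Lovász's min-max theorem, much as edges are added in his proof of Tutte's theorem [15].

The degree of our polynomial is large. We do not obtain a deterministic algorithm, and we do not treat algebraic matroids in positive characteristic.

Section 2 fixes the setting, and Section 3 introduces the dual solutions, called frames. Section 4 presents the algorithm, assuming a theorem on dual steps that is proved in Section 5.

## 2 Problem Setting

We delete the dependent pairs, and choose an odd number $r\le 2m+1$ larger than the rank. We add a pair $e_0$ of two parallel elements as a direct summand, and $(r+1)/2$ **free pairs**. All new pairs have weight zero. A set is independent in the enlarged matroid if its original part is independent, it has at most one element of $e_0$, and its size is at most $r$.

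The new oracle is easily simulated. The new matroid has rank $r$ and is representable over a division ring $\mathbb D$: after adjoining a central indeterminate, the free elements can be placed in general position.

Let $E$ be the set of all pairs, let $n=|E|$, and write $e=\{a_e,b_e\}$. A **state** on $A\subseteq E$ is a set $S$ of elements of pairs in $A$ such that $S\cap e\in\{\emptyset,\{a_e\},e\}$ for each $e$. We write $S\cap B$ for its **part** on $B\subseteq A$. The pairs with $S\cap e=\{a_e\}$ are **split**, and they form the set $\partial S$. A state is **whole** if $\partial S=\emptyset$, and it is **odd** or **even** according to its size. For $w\in\mathbb Z^E$, put $w(S)=\sum_e w_e|S\cap e|$.

By a **base** we mean a state on $E$ that is a base of the matroid. For each $f\in E$ there is a base $B_f$ with $\partial B_f=\{f\}$, consisting of $a_f$ and free pairs. Every matching of the original instance extends by $a_{e_0}$ and free pairs to a base. Thus our task is to find a heaviest base $S$ with $\partial S=\{e_0\}$.

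Let $V_A$ be the vector space over $\mathbb D$ that has the elements of the pairs in $A$ as a basis. We identify a state with the subspace it spans. Let $K\subseteq V_E$ be the kernel of the representation. A state is a base if and only if it is a complement of $K$.

For subspaces $U,Q,Q'$ of one space, put
$$\deg_Q(U)=\dim(U\cap Q)+\operatorname{codim}(U+Q),\qquad \operatorname{dist}(Q,Q')=\dim(Q+Q')-\dim(Q\cap Q').$$
Two subspaces at distance one are **adjacent**. The number $\deg_Q(U)$ is the distance from $U$ to a nearest complement of $Q$.

A state $S$ on $E$ is **leading** for $w$ if, for some $Q$ with $\operatorname{dist}(Q,K)\le1$, it is a heaviest complement of $Q$ among the states with split set $\partial S$. We call $w$ **generic** if the following hold.

**(G1)** Two leading states with the same size, the same weight and the same split set $P$, where $|P|\le 8$, are equal.

**(G2)** Let $S_1,S_2$ of size $r+1$ and $T_1,T_2$ of size $r-1$ be whole leading states. If $w(S_1)+w(T_1)=w(S_2)+w(T_2)$, then $S_1\triangle T_1=S_2\triangle T_2$.

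**Proposition 3.** *If the entries of $w$ are independent and each is uniform on a set of $\Lambda$ integers, then $w$ is generic with probability $1-O(n^{11}/\Lambda)$.*

*Proof.* Fix $P$ and $s\in\{r-1,r,r+1\}$, and consider the states $S$ of size $s$ with $\partial S=P$ and $\deg_K(S)\le1$. Give each a vector $u_S$: a generator of $S\cap K$ if $s=r+1$, a functional with kernel $S+K$ if $s=r-1$, and $1\in\mathbb D$ if $s=r$. For fixed $Q$, being a complement of $Q$ means that a certain linear form does not vanish on $u_S$. So the vector of a leading state is not spanned by the vectors of heavier states.

Let $\Phi_j(w)$ be the largest total weight of $j$ of these states with independent vectors; here $j\le 2n$. As a function of one entry $w_e$, it is convex and piecewise linear with integer slopes in $[0,2j]$, so it has at most $4n$ breakpoints. With probability $1-O(n^{11}/\Lambda)$, no entry of $w$ is at a breakpoint for any $P,s,j$. Assume this.

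Let $S$ be leading, and let the vectors of the heavier states have rank $j-1$. By the greedy algorithm, $S$ together with a heaviest basis of those vectors attains $\Phi_j$. Hence $w(S)=\Phi_j-\Phi_{j-1}$, and $(|S\cap e|)_{e}$ is the gradient of $\Phi_j-\Phi_{j-1}$. This proves (G1).

If (G2) fails, then a signed sum of eight functions $\Phi_j$, with $P=\emptyset$, vanishes at $w$ and has nonzero slope in some $w_e$. There are $O(n^5)$ choices of the sum and of $e$. With the other entries fixed, each choice excludes at most one value of $w_e$ in each of $O(n)$ linear pieces. □

## 3 Frames

### 3.1 Preliminaries on potentials

Take a basis of a space $V$, an integer **level** $\lambda(z)$ for each basis vector $z$, and an integer $\kappa$. For a subset $Y$ of the basis, identified with its span, put $p(Y)=\kappa+\lambda(Y)$. The **support** of a subspace $U$ consists of those $Y$ onto which $U$ projects bijectively. Let $p(U)$ be the minimum of $p(Y)$ over the support. We call $p$ a **potential**.

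If $F_\ell$ is spanned by the basis vectors of level at least $\ell$, the greedy algorithm gives
$$p(U)=\kappa+\sum_\ell \ell\,\dim\big((U\cap F_\ell)/(U\cap F_{\ell+1})\big).$$
So $p$ depends only on $\kappa$ and the chain $(F_\ell)$. Any basis defining this chain is **adapted** to $p$.

The graded space $\bar V=\bigoplus_\ell F_\ell/F_{\ell+1}$ contains the **initial subspace** $\bar U=\bigoplus_\ell (U\cap F_\ell)/(U\cap F_{\ell+1})$. Its support consists of the members of the support of $U$ that attain $p(U)$. Let $L(p,Q)$ be the maximum of $p$ over the complements of $Q$, and call the maximizers **optimal** for $(p,Q)$. We use the following elementary facts.

**(P1)** Two potentials have a common adapted basis, since this holds for any two chains of subspaces. An inequality $p'\le p$ needs to be checked only on subsets of that basis. Hence it is preserved by direct sums.

**(P2)** A subspace $U$ is optimal for $(p,Q)$ if and only if $\bar U\oplus\bar Q=\bar V$. This follows from $\dim(U\cap F_\ell)+\dim(Q\cap F_\ell)\le\dim F_\ell$ for complements $U$. In particular, some subset of any adapted basis is optimal.

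**(P3)** The function $\deg_Q$ is a potential, with level $1$ on $Q$ and $-1$ elsewhere. A common adapted basis shows that $L(\deg_Q,Q')=\operatorname{dist}(Q,Q')$.

**(P4)** If all levels of a potential $D$ lie in $\{-1,0,1\}$, then $D$ differs by at most one on adjacent subspaces. Hence $D\le L(D,Q)+\operatorname{dist}(Q,Q')+\deg_{Q'}$.

For an integer $y\ge0$, take a basis adapted to $p$ and $\deg_Q$, and define a potential by
$$p[Q,y](Y)=p(Y)+y\,(\deg_Q(Y)-1).$$
Its chain is $F_{\ell+y}+(Q\cap F_{\ell-y})$, so it does not depend on the basis. If $Q$ has odd codimension, then $\deg_Q(Y)\ge1$ for even $Y$, and therefore
$$p[Q,y](U)\ \ge\ p(U)-y\,[\dim U\text{ is odd}].\tag{1}$$

**Lemma 4.** *Suppose that some subspace is optimal for both $(p,Q)$ and $(p',Q)$. Let $\delta=L(p',Q)-L(p,Q)$ and $y\ge1$.*

(a) *If $p'\le p+\delta$, then $p'[Q,y]\le p[Q,y]+\delta$.*

(b) *If $\delta=-1$ and the levels of $p$ and $p'$ differ by at most one in a common adapted basis, then $p'[Q,y-1]\le p[Q,y]$.*

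*Proof.* In a common adapted basis, add the levels and constants of $p$ and $p'$. On the common optimal subspace, the resulting potential is at least $L(p,Q)+L(p',Q)$. By (P2), some subset $Y$ of the basis is therefore optimal for both $p$ and $p'$.

Replace each basis vector $z\notin Y$ by its projection to $Q$ along $Y$. By optimality, this adds only vectors whose two levels are at least those of $z$. So the new basis is adapted to $p$, $p'$ and $\deg_Q$, with the same levels. This gives (a). In case (b), every subset $X$ of this basis satisfies
$$p'(X)\le p(X)-1+|X\triangle Y|=p(X)+\deg_Q(X)-1,$$
as required. □

### 3.2 Frames and tight bases

A **frame** for weights $w$ is a rooted tree whose leaves are the pairs, with the data below. The other nodes are **blossoms**, and a blossom may have just one child. We use the same letter for a node and for the set of pairs below it.

- Each node $A$ has an integer $y_A$. It is arbitrary for a pair, positive for a blossom, and equal to $1$ for the root.
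- Each blossom $A$ has a subspace $K_A\subseteq V_A$ of odd codimension. For the root it is $K$.

The algorithm knows the tree and $y$, but not the subspaces.

For a pair $e$, let $\hat p_e$ have constant $0$, level $w_e-y_e$ on $a_e$, and level $w_e+y_e$ on $b_e$. For a blossom $A$ with children $G$, put
$$p_A=\bigoplus_G\hat p_G,\qquad \hat p_A=p_A[K_A,y_A],\qquad L_A=L(p_A,K_A).$$
The computable counterparts of these potentials are the **values** of a state $S$ on $A$:
$$\hat v_A(S)=w(S)-\sum_B y_B\,[S\cap B\text{ is odd}],\qquad v_A(S)=\sum_G\hat v_G(S\cap G).$$
Here $B$ ranges over $A$ and its descendants. By (1) and induction, $v_A\le p_A$ and $\hat v_A\le\hat p_A$.

Write $\hat v$ for $\hat v_{\rm root}$, and put $L=L_{\rm root}-1=L(\hat p_{\rm root},K)$. Every base satisfies $\hat v(S)\le L$, and it is **tight** if equality holds. A tight base is heaviest among the bases with its split set. Once one tight base is known, we can test any state for being a tight base with one oracle call.

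A state $S$ on $A$ is **sharp** if $\hat v_A(S)=\hat p_A(S)$. If $T$ is a state on a node below $A$, then $S[T]$ denotes $S$ with its part on that node replaced by $T$.

**Lemma 5.**

(a) *A state $S$ on a blossom $A$ is sharp if and only if its parts on the children are sharp and $\deg_{\bar K_A}(\bar S)\le1$, with initial subspaces taken for $p_A$. An odd state is sharp if and only if it is a complement of $K_A$ with $v_A(S)=L_A$.*

(b) *For each node $A$ there is an odd-dimensional subspace $W_A$ of the graded space of $\hat p_A$ with the following property. The initial subspace, for $\hat p_A$, of a sharp state equals $W_A$ if the state is odd, and is adjacent to $W_A$ otherwise.*

(c) *Let $S$ be an odd sharp state on a blossom, and let $T$ be a sharp state on a child $G$. If $S\cap G$ or $T$ is odd, then $S[T]$ is sharp.*

*Proof.* Use a basis adapted to $p_A$ and $\deg_{K_A}$, and let $Z$ be its part outside $K_A$. Since $y_A>0$, a member $Y$ of the support of $S$ has $\hat p_A(Y)=\hat v_A(S)$ exactly when $p_A(Y)=v_A(S)$ and $|Y\triangle Z|\le1$. Together with (P2), this gives (a). It also gives (b), with $W_A$ spanned by $Z$. For a pair, $W_e$ is spanned by $a_e$. Part (c) follows from (a) and (b). □

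An even sharp state on $A$ is **up** if its initial subspace contains $W_A$, and **down** otherwise. Its **level** is the level at which the two subspaces differ. If the level is $\ell$, then its value $\hat v_A$ exceeds that of an odd sharp state by $\ell$ or by $-\ell$, respectively.

The next lemma shows what the oracle reveals about the graded spaces.

**Lemma 6.** *Let $S$ be a tight base and $A$ a blossom. Put $Q=V_A\cap(K+(S\cap(E\setminus A)))$, and take initial subspaces for $p_A$.*

(a) *The state $S\cap A$ is sharp. Moreover, $\operatorname{dist}(\bar Q,\bar K_A)$ is $0$ if $S\cap A$ is odd, and $1$ otherwise.*

(b) *Let $T$ be a state on $A$ with sharp parts on the children. Then $S[T]$ is a tight base if and only if $\bar T$ is a complement of $\bar Q$.*

*Proof.* A subspace $U\subseteq V_A$ is a complement of $Q$ if and only if it forms a complement of $K$ together with the part of $S$ outside $A$. Applying (1) at the proper ancestors of $A$, we get $\hat p_A(U)\le\hat v_A(S\cap A)$ for every such $U$. In particular, $S\cap A$ is sharp.

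In a basis adapted to $p_A$ and $\deg_{K_A}$, let $Y$ be any subset that is optimal for $(p_A,Q)$. Then $p_A(Y)\ge v_A(S\cap A)$, while
$$p_A(Y)+y_A(\deg_{K_A}(Y)-1)\le v_A(S\cap A)-y_A[S\cap A\text{ is odd}].$$
Hence $L(p_A,Q)=v_A(S\cap A)$, and $\deg_{K_A}(Y)$ is $0$ in the odd case and $1$ in the even case. Now (P2) and (P3) give both assertions. □

**Lemma 7.** *Suppose that the frame and the weights are changed only at and below a node $A$, so that $\hat p'_A\le\hat p_A+\delta$. Suppose that each proper ancestor $B$ has an odd sharp state whose value increases by exactly $\delta$. Then $L'_B=L_B+\delta$ for each such $B$, and all these states remain sharp.*

*Proof.* Proceed upwards. At $B$ we have $p'_B\le p_B+\delta$ by (P1). For the given state $S$,
$$L_B+\delta=v'_B(S)\le p'_B(S)\le L'_B\le L_B+\delta.$$
Equality holds throughout, and Lemma 4(a) gives $\hat p'_B\le\hat p_B+\delta$. □

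### 3.3 Closed nodes and test states

A node $A$ is **closed** if its children are closed and the algorithm has recorded, for every $f\in A$, a sharp state $N^A_f$ with split set $\{f\}$. Otherwise it is **open**. Pairs are closed. For a closed node we fix one pair $f_A\in A$ and write $n_A=N^A_{f_A}$. For a child $G$ of a closed blossom $A$ we write $N_G=N^A_{f_G}$.

A blossom $A$ is **anchored** if its subtree, with all its data and weights, occurs in some frame for generic weights that has a tight base whose only split pair lies in $A$. If $A$ is also closed, this split pair can be any $f\in A$, by Lemma 5(c). In that case the blossoms below $A$ are anchored as well.

**Lemma 8.** *If $A$ is anchored, then* (G1) *and* (G2) *hold for the sharp states on $A$, with $r$ replaced by $\operatorname{codim}K_A$.*

*Proof.* Work in the anchoring frame, and let $N$ be its tight base. If $S$ is sharp on $A$, then $S^*=N[S]$ is sharp on the root, by repeated use of Lemma 5(c). So $\overline{S^*}$ is a complement of a graded subspace at distance at most one from $\bar K$. Lift that subspace to some $Q$ at distance at most one from $K$.

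By (P2), $v_{\rm root}(S^*)=L(p_{\rm root},Q)$. This is at least $v_{\rm root}(T)$ for every state $T$ that is a complement of $Q$, so $S^*$ is leading. Since the part of $S^*$ outside $A$ does not depend on $S$, the lemma follows. □

We define the **test states** $\mathcal T(A)$ of a closed node recursively. For a pair, $\mathcal T(e)=\{\emptyset,e\}$. For a blossom,
$$\mathcal T(A)=\{N_G[T]: T\in\mathcal T(G)\}\ \cup\ \{N_G[n_{G'}]:G'\ne G\},$$
where $G$ and $G'$ range over the children. There are $O(n^2)$ test states. They are even and sharp, and each has zero or two split pairs.

**Lemma 9.** *Let $A$ be a pair or a closed anchored blossom.*

(a) *All levels of $\hat p_A$ are congruent to $\hat v_A(n_A)$ modulo $2$.*

(b) *The initial subspaces of the test states, for $\hat p_A$, span the whole graded space and have intersection zero.*

*Proof.* Both statements are clear for pairs, and we use induction. Whole states have even value. Hence $L_A=v_A(N_G)\equiv\hat v_G(n_G)$ for every child $G$, which gives (a).

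We prove the spanning statement in (b). The other statement follows by the same argument applied to annihilators, which exchanges up and down.

An up state meets $K_A$ in a one-dimensional subspace, and $p_A$ and $\hat p_A$ induce the same chain on $K_A$ up to a shift. So we may take initial subspaces for $p_A$, and show that the spaces $\bar T\cap\bar K_A$ span $\bar K_A$ as $T$ ranges over the up test states. Suppose not. Then a nonzero functional $\psi$ on $\bar K_A$, supported on one level $\ell$, vanishes on all of them.

For each child $G$, extend $\psi$ to a functional $\psi_G$ that vanishes on $\bar N_G$. It is supported on level $\ell$, and it vanishes on $\bar T$ for each up test state $T$ made from $N_G$. The first kind of test state and induction show that $\psi_G$ vanishes on $\bar V_G$. The second kind shows that it vanishes on every $W_{G'}$.

Consider all up states $x$ of level $\ell$ that occur as a part of some $N_G$ on a child $H$. The states $N_H[x]$ are whole and sharp, have the same size, and have value $L_A+\ell$. By Lemma 8 they are all equal.

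Choose $H$ belonging to one such $x$, or arbitrarily if there is none. Then $\psi_H$ vanishes on the initial subspaces of all these $x$. It therefore vanishes on every $\bar N_G$, and so $\psi_H=\psi_G$ for every $G$. Thus $\psi_H$ vanishes on every $\bar V_G$, a contradiction. □

## 4 Algorithms

### 4.1 Exploration and dual steps

Our basic procedure takes a blossom $A$ whose children are closed, and a tight base $S$. It is used in two situations:

- $A$ is open, and $S$ has just one split pair, which lies in $A$.
- $A$ is closed, and $S$ has exactly two split pairs in $A$, lying in different children.

A child on which a base is odd is a **hole** of that base. For each node $G$ we keep a list $\mathcal H(G)$ of whole sharp states. The lists are shared by all calls, and are emptied whenever the frame changes.

**Algorithm 1.** Explore$(A,S)$.

1. Replace the part of $S$ on each hole $G$ by $n_G$, and let $\mathcal X$ consist of the resulting base. The whole parts, on the children, of each member of $\mathcal X$ are always added to the lists. If $A$ is closed, also add the whole parts of each $N_G$.
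2. Repeat the following until neither $\mathcal X$ nor a list of a child changes. For each $X\in\mathcal X$, consider every $X'$ obtained by replacing the parts on at most four children $G$ by members of $\{n_G\}\cup\mathcal T(G)\cup\mathcal H(G)$. If $X'$ is a tight base with at most eight holes, **repair** each part $X'\cap G$ that has two split pairs, and then add $X'$ to $\mathcal X$. A part is repaired as follows.
   - If $X'[T]$ is a tight base for some $T\in\mathcal H(G)$, replace $X'$ by it.
   - Otherwise let $B$ be the lowest blossom containing the two split pairs. Replace $X'$ by the output of Explore$(B,X')$, and add its part on $G$ to $\mathcal H(G)$.
3. If $A$ is closed and some $X\in\mathcal X$ has no hole, return $X$.
4. If $A$ is open and every child is the only hole of some $X\in\mathcal X$, close $A$ and stop. For $f$ in the hole $G$ of such an $X$, record $N^A_f=(X\cap A)[N^G_f]$.
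5. Otherwise perform the dual step of Theorem 10, and abandon all active calls.

If $A$ is closed, we call all its children **outer**. If $A$ is open, a child $G$ is outer when it is the only hole of some $X\in\mathcal X$, and we then put $N_G=X\cap A$.

A **dual step** at $A$ is specified by a partition $\mathcal C$ of the outer children and a set $I$ of other children. It makes the following changes.

- For each $C\in\mathcal C$, insert a blossom with $y_C=1$ between $A$ and the members of $C$.
- Decrease $y_G$ by one for every $G\in I$.
- Decrease $y_A$ by one, unless $A$ is the root.

Finally, every blossom with $y=0$ is removed, and its children are attached to its parent. This removal changes no potential of a remaining node.

**Theorem 10.** *Suppose that $A$ and all blossoms below it are anchored, and that* Explore$(A,S)$ *reaches Line 5. Then we can compute $\mathcal C$ and $I$ in polynomial time such that, for suitable subspaces $K_C$, the dual step has the following properties.*

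(a) *$L_A$ decreases by one. If $A$ is not the root, then $\hat p_A$ does not increase.*

(b) *For $G\in C\in\mathcal C$, the state $N_G\cap C$ is sharp on $C$.*

(c) *If $A$ is closed, the two holes of $S$ lie in different members of $\mathcal C$.*

By (b) and Lemma 5(c), the new blossoms can be closed at once. We call a dual step a **push** if $A$ is closed, and an **advance** if $A$ is open.

### 4.2 A pseudo-polynomial time procedure

**Lemma 11.** *Consider a frame for generic weights, with a tight base $N$ whose only split pair is $e$. Suppose that all open blossoms are ancestors of $e$, and that all closed blossoms are anchored. Let $M_f$, for $f\in E$, be any bases with $\partial M_f=\{f\}$, and put*
$$\Delta=\sum_{f\in E}\big(L-\hat v(M_f)\big).$$
*Repeatedly call* Explore$(A,N)$ *for the lowest open blossom $A$. Then the root is closed after at most $\Delta$ advances and $(\Delta+1)n^2$ pushes. The number of operations is polynomial in $n$, $\Delta$ and the initial number of nodes.*

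*Proof.* **Invariants.** A push does not change the value, on $A$ or any ancestor of $A$, of a state with one split pair. An advance at a blossom other than the root has the same property when the split pair lies in an outer child. By Theorem 10(a) and Lemma 7, $N$ stays tight and all recorded states stay sharp. An advance at the root decreases both $L$ and $\hat v(N)$ by one. In either kind of advance, all members of $\mathcal X$ with one hole stay tight.

Open blossoms, and blossoms created by an advance, are anchored by the current frame. If a push occurs at or below a closed blossom, perform it in that blossom's anchoring frame as well. By Lemma 7, the tight bases with one split pair remain tight there. This preserves the anchoring and also anchors the new blossoms.

Decreasing $y_G$ for $G\in I$ is handled in the same way, using Lemma 7 with $\delta=1$. So the hypotheses of Theorem 10 always hold.

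**Advances.** Consider an advance at $A$. The nonnegative integer $L-\hat v(M_f)$ decreases if $f$ lies in a child of $A$ that is not outer, and it is unchanged otherwise. At least one child is not outer. Pushes do not affect these numbers, so there are at most $\Delta$ advances.

**Pushes.** Consider a period without advances, during which $L$ is constant. For $P\subseteq E$, let $\pi(P)$ be the sum of $y_B$ over the blossoms $B$ with $|P\cap B|$ odd. A push never decreases $\pi(P)$.

Suppose that Explore$(A,S)$ performs a push, and let $f,g$ be the split pairs of $S$ in $A$. Just before the push,
$$\pi(\partial S)=\pi(\{f,g\})+\pi(\partial S\setminus\{f,g\}).$$
At the start of the period, the same relation holds with $\le$. The left side has not increased since then, because $S$ is tight now and had value at most $L$ at that time. Hence $\pi(\{f,g\})$ has not increased either. By Theorem 10(c), the push increases it by two. Each set $\{f,g\}$ therefore occurs at most once in the period.

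**Work between steps.** By Lemma 8, $\mathcal H(G)$ has at most one up state and one down state of each level, so $|\mathcal H(G)|=O(n)$. Similarly, $\mathcal X$ has at most one member for each set of holes, so $|\mathcal X|=O(n^8)$.

Every recursive call that returns adds a new state to a list. Hence the number of calls between two changes of the frame is $O(n)$ times the number of nodes. Each step creates at most $n$ nodes. □

### 4.3 A polynomial-time algorithm by scaling

*Proof of Theorem 1.* By the method of Frank and Tardos [4], we may assume that $c$ has encoding length polynomial in $m$. Let $\Lambda$ be a sufficiently large polynomial in $n$. Let $h$ be the least nonnegative integer with $2^h\ge n\Lambda\max_e|c_e|$.

Choose $\rho^0,\dots,\rho^{h+1}$ independently and uniformly from $\{1,\dots,\Lambda\}^E$. Let $\beta$ be $2\Lambda$ on the free pairs in $B_{e_0}$, be $\Lambda$ on $e_0$, and be zero elsewhere. Put
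$$w^{h+1}=\beta+\rho^{h+1},\qquad w^k=\lfloor n\Lambda c/2^k\rfloor+\rho^k\quad(0\le k\le h).$$

We pass from $w^{k+1}$ to $w^k$ by doubling and then changing the entries one at a time in a fixed order. Each change has size $O(\Lambda)$. Proposition 3 applies to each of the $O((h+1)n)$ vectors encountered. For our choice of $\Lambda$, all of them are generic with probability at least $1/2$. Assume this.

Start with the frame for $w^{h+1}$ in which all pairs are children of the root and have $y_e=0$. The base $B_{e_0}$ is a greedy base, so it is tight. Lemma 11 with $M_f=B_f$ closes the root.

When the weights are doubled, double all $y_A$ except at the root. All recorded states remain sharp.

To increase $w_e$ by an integer $\delta$, possibly negative, also decrease $y_e$ by $|\delta|$. Then $\hat p_e$ increases by at most $\delta+|\delta|$, and the value of $N^{\rm root}_e$ increases by exactly this amount. By Lemma 7, this base remains tight.

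Declare the proper ancestors of $e$ open. The other blossoms are anchored by the previous frame. Apply Lemma 11 with the old bases $N^{\rm root}_f$ as the $M_f$. The value of each has changed by $0$, $2\delta$ or $\delta+|\delta|$, so $\Delta\le2n|\delta|$.

The total number of dual steps is polynomial. So are the number of nodes and the encoding lengths of all numbers. At the end, $N^{\rm root}_{e_0}$ is a heaviest base for $w^0$ with split set $\{e_0\}$. Since $0<\rho^0_e\le\Lambda$, it is also heaviest for $c$. We return the original pairs that it contains.

If the weights are not generic, or the matroid is not representable, the computation may become undefined or exceed its time bound. We then return the empty matching. We do the same if the output fails an independence test. □

*Proof of Corollary 2.* For (a), choose two vectors in general position in each $\ell_e$, over an infinite extension of the ring. By Rado's theorem [20], a set $S$ of these vectors is independent if and only if $\sum_{e\in F}|S\cap e|\le f(F)$ for all $F$. This is decided by submodular function minimization [9]. For (b), independence is decided by computing a noncommutative rank, which takes polynomial time [7, 19]. □

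## 5 Finding a Dual Step

### 5.1 The unweighted problem at a blossom

A **system** consists of graded spaces $\bar V_G$, indexed by a set of children, and a graded subspace $\bar Q$ of their direct sum. Each $\bar V_G$ has a homogeneous basis with a distinguished odd subset $Z_G$, which spans a subspace $W_G$. Put $Z=\bigcup_G Z_G$, and let $\varepsilon\in\{0,1\}$ be the parity of $\operatorname{codim}\bar Q$.

A **sub-transversal** $X$ contains at most one basis vector from each child, and it represents the span of $X\triangle Z$. It is **feasible** if this span is a complement of $\bar Q$. Its **holes** are the children that it misses. The **pattern** of a feasible $X$ is its set of holes, together with an extra symbol $\omega$ if $\varepsilon=1$. Patterns have even size. To **flip** a set is to take the symmetric difference with it.

In the exchange graph of a feasible $X$, two basis vectors are adjacent if flipping both in $X\triangle Z$ gives a complement of $\bar Q$. This graph is bipartite, with $X\triangle Z$ as one side. We use two standard facts about matroid bases [20]. If $Y$ is feasible, then $X\triangle Y$ has a perfect matching in this graph. Conversely, flipping a set with a unique perfect matching gives a complement of $\bar Q$.

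**Lemma 12.** *Let $X$ and $Y$ be feasible, and let $G$ be a hole of exactly one of them. There is a sequence of feasible sub-transversals from $X$ to some $X'$ with the following properties.*

- *Each step flips two vectors, in different children, of the current symmetric difference with $Y$.*
- *Each term has at most two more holes than $X$.*
- *The set $X'$ agrees with $Y$ on $G$, and its holes differ from those of $X$ in $G$ and one other child.*

*Consequently, for patterns $P,P'$ and $G\in P\triangle P'$, there is $G'\in(P\triangle P')\setminus\{G\}$ such that $P\triangle\{G,G'\}$ is a pattern.*

*Proof.* Call a vector of $X\triangle Y$ **safe** if it belongs to $X$ or to a hole of $X$. Every other vector of $X\triangle Y$ has a mate in $X\setminus Y$, namely the vector of $X$ in the same child. Let $x_0$ be the vector of $X\triangle Y$ in $G$; it is safe.

Following a perfect matching of $X\triangle Y$ from $x_0$, we obtain distinct vectors
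$$x_0,t_1,x_1,\dots,t_k,x_k,z$$
of $X\triangle Y$. Here $x_i$ is the mate of $t_i$, the vector $z$ is safe, and the pairs $x_it_{i+1}$ and $x_kz$ are edges. Take a shortest such sequence.

Among the later terms, $x_i$ is adjacent only to the next one. So each suffix starting at some $x_i$ has a unique perfect matching. Flipping the edges from last to first gives the required sequence.

For the last assertion, apply the construction to $G$. If the other child is not in $P\triangle P'$, apply it again to that child, and continue in this way. The symmetric difference with $Y$ decreases each time, and $G$ is not touched again. □

### 5.2 Completeness of the exploration

Consider a call satisfying the hypotheses of Theorem 10, after Line 2. Its system consists of the graded spaces of the children of $A$ and the subspace $\bar Q$ of Lemma 6. We have $\varepsilon=1$ if $A$ is open, and $\varepsilon=0$ if $A$ is closed.

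We choose the bases as follows. Up states on $G$ give homogeneous vectors of $\bar V_G/W_G$, and down states give homogeneous functionals on $W_G$. By Lemma 9(b), the test states give spanning sets of both kinds. The members of $\mathcal H(G)$ give independent sets, since those of one kind have distinct levels. We can therefore choose the basis so that each $Z_G\triangle\{z\}$ spans the initial subspace of a member of $\mathcal T(G)\cup\mathcal H(G)$, and every member of $\mathcal H(G)$ is used.

A sub-transversal now describes a state, with $n_G$ on each hole $G$ and with the part of $S$ outside $A$. By Lemma 6(b), it is feasible exactly when this state is a tight base. In this way we regard the members of $\mathcal X$, and also the states $N_G$, as sub-transversals.

**Lemma 13.** *Let $X\in\mathcal X$ and let $Y$ be feasible, both with at most four holes. Then some member of $\mathcal X$ has the same holes as $Y$, and agrees with $X$ on each child on which $Y$ does.*

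*Proof.* Call two basis vectors **twins** if they have the same child and level, and either both or neither lie in $Z$. Call two sub-transversals **similar** if one arises from the other by replacing vectors with twins. A repair preserves size and value, so it replaces a vector by a twin. Each class of twins contains at most one member of $\mathcal H(G)$.

**Claim 14.** *Let $X_1\in\mathcal X$ have at most six holes. Let $Y_1$ be feasible, and suppose that it arises from a set similar to $X_1$ by flipping two vectors in different children. Then $\mathcal X$ has a member similar to $Y_1$.*

*Proof.* The set $X_1\triangle Y_1$ consists of two vectors $s,t$ in those children, and of pairs of twins in other children. A perfect matching of it gives a path
$$s=v_0,\ u_1,v_1,\ \dots,\ u_k,v_k,\ u_{k+1}=t.$$
Here the $v_iu_{i+1}$ are edges, and the $\{u_i,v_i\}$ are pairs of twins in distinct other children, each with one vector in $X_1$. The two vectors of such a pair lie on opposite sides of the exchange graph.

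Choose a shortest path of this form, where an end not in $X_1$ may be replaced by a twin. Then any run of consecutive edges is the unique perfect matching of its vertex set. If $k=0$, Line 2 flips the edge and repairs the result, as required.

Suppose that $k\ge1$. Call the two ends and the vectors of $X_1$ safe. Let $i\le k-1$ be the largest index with $v_i$ safe. Put $j=k$ if $i\ge k-2$, and $j=i+1$ otherwise. Then $u_{j+1}$ is safe and $1\le j-i\le2$.

Flipping $v_i,u_{i+1},\dots,v_j,u_{j+1}$ gives a feasible sub-transversal. It has at most eight holes and differs from $X_1$ on at most four children, so Line 2 finds and repairs it. On the interior children of this run, the repair restores the vectors of $X_1$. Hence the result differs from $X_1$ only in $v_i$ and $u_{j+1}$, up to a permitted replacement of an end. These two vectors are adjacent, which shortens the path, a contradiction. □

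Now apply Lemma 12 repeatedly, until the holes are those of $Y$. Start from a current hole whenever one of them is not a hole of $Y$. Then each application ends with at most four holes, and all intermediate sets have at most six. By Claim 14, each is similar to a member of $\mathcal X$. The last of these members has the required properties. □

In particular, the algorithm knows all patterns of size at most four.

### 5.3 Barriers

Consider any system. Let $\Gamma$ be a graph whose vertices are the children, together with $\omega$ if $\varepsilon=1$. Its edges will be the artificial lines.

Take a set $J$ of children, and partition the other vertices into **classes** so that each edge of $\Gamma$ meets $J$ or lies in one class. Designate some classes not containing $\omega$ as **components**. For each component $C$, take a graded subspace $\bar K_C\subseteq\bar V_C=\bigoplus_{G\in C}\bar V_G$ of odd codimension. Let $D$ be the direct sum of the following potentials:

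- $\deg_{\bar K_C}-1$ on each component $C$;
- $U\mapsto1-\operatorname{dist}(U,W_G)$ on each $G\in J$;
- zero on the remaining children.

These data form a **barrier** for $\Gamma$ if $L(D,\bar Q)\le\varepsilon-2$.

Suppose that a feasible $X$ has an odd number of holes in exactly $o(X)$ components, and has $\iota(X)$ holes in $J$. For a barrier,
$$\iota(X)-o(X)\le D(X\triangle Z)\le\varepsilon-2.\tag{2}$$

We use Lovász's theorem [16, 17] in the following form. For a finite family of lines, meaning two-dimensional subspaces of a vector space over a division ring, the maximum number of independent lines equals the minimum of
$$\dim B^*+\sum_j\left\lfloor\tfrac12\dim\big((B^*+\operatorname{span}\mathcal L_j)/B^*\big)\right\rfloor\tag{3}$$
over all subspaces $B^*$ and all partitions $(\mathcal L_j)$ of the family.

**Lemma 15.** *Suppose that some pattern has size two, and that no pattern has a perfect matching in $\Gamma$. Then there is a barrier for $\Gamma$.*

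*Proof.* Let $\varphi$ be the quotient map by $\bar Q$, let $H$ be its image, and put $d=\dim H$. Extend $H$ by independent **auxiliary** vectors: a vector $g_G$ for each vertex $G$ of $\Gamma$, and a vector $h_z$ for each $z\in Z$. Take the following lines:

- $\langle h_z,\varphi(z)\rangle$ and $\langle g_G,h_z\rangle$ for $z\in Z_G$;
- $\langle g_G,\varphi(z)\rangle$ for each basis vector $z$ of $\bar V_G$;
- $\langle g_G,g_{G'}\rangle$ for each edge $GG'$ of $\Gamma$.

Omit those with $\varphi(z)=0$.

An independent set of lines spanning the space would use each auxiliary vector exactly once. It would give a feasible sub-transversal whose pattern is perfectly matched in $\Gamma$. So no such set exists. Since the dimension is even, twice the minimum of (3) is at most
$$d+\sum_G(|Z_G|+1)+\varepsilon-2.\tag{4}$$

Give each auxiliary vector a new level of its own. Every line is then graded, so replacing $B^*$ by its initial subspace does not increase (3). We may thus assume that $B^*$ is spanned by a graded subspace $B\subseteq H$ and some auxiliary vectors. Among such minimizers, first maximize $\dim B$ and then minimize the number of parts.

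Two parts whose spans meet nontrivially modulo $B^*$ can be merged without increasing (3). Hence all lines through an auxiliary vector outside $B^*$ lie in one part. Let $J$ consist of the children with $g_G\in B^*$.

We claim that $\varphi(W_G)\subseteq B$ for $G\in J$. Otherwise take $z\in Z_G$ with $\varphi(z)\notin B$. Add $\varphi(z)$ to $B^*$, remove $h_z$ if it is present, and make the two lines through $h_z$ singleton parts. These parts contribute zero. If $h_z$ was present, $\dim B^*$ is unchanged. If it was not, $\dim B^*$ increases by one, while the old part of these lines loses at least two dimensions. Both cases contradict the choice of $B$.

Group the vertices with $g_G\notin B^*$ into classes according to the part containing their lines. If $\omega$ is isolated, it forms its own class. For a class $C$, let $\bar K_C=\bar V_C\cap\varphi^{-1}(B)$, and let $d_C$ be its codimension in $\bar V_C$. Declare $C$ a component if $d_C$ is odd and $\omega\notin C$.

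The part belonging to $C$, together with the auxiliary vectors of $C$ that lie in $B^*$, contributes at least
$$\left\lfloor\tfrac12\big(d_C+[\omega\in C]\big)\right\rfloor+\tfrac12\sum_{G\in C\setminus\{\omega\}}(|Z_G|+1)$$
to (3). Each member of $J$ contributes at least one. Comparing with (4), we obtain
$$2\dim B-d-\sum_{G\in J}(|Z_G|-1)+\sum_{\text{components}}(d_C-1)+\sum_{\text{other classes}}d_C\ \le\ \varepsilon-2.\tag{5}$$
If $g_\omega\in B^*$, the right side can be decreased by two.

Let $D^+\ge D$ be obtained from $D$ by using $\deg_{\bar K_C}$ instead of zero on the other classes. It has level $1$ on $\bigoplus_C\bar K_C\oplus\bigoplus_{G\in J}W_G$, and level $-1$ elsewhere. This subspace lies in $\varphi^{-1}(B)$, so a complement of $\bar Q$ meets it in dimension at most $\dim B$. Hence $L(D,\bar Q)$ is at most the left side of (5).

Finally, if $\varepsilon=1$, a pattern of size two gives $L(D,\bar Q)\ge-1$. So $g_\omega\notin B^*$, and we have a barrier. □

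### 5.4 A proof of Theorem 10

We return to the system of Section 5.2. There is a pattern of size two, and by Lemma 13 the empty set is not a pattern. Let $O$ be the set of outer children.

By Lemma 6(a) and (P4), every barrier satisfies
$$L(D,\bar K_A)\le-1.\tag{6}$$
For $G\in O$, the space $\bar N_G$ is a complement of $\bar K_A$ with the single hole $G$. Therefore $G$ lies in a component $C$, the part of $\bar N_G$ on $C$ is a complement of $\bar K_C$, and $D(\bar N_G)=-1$.

A child is outer exactly when it belongs to a pattern of size two. For open $A$, this is Lemma 13. For closed $A$, suppose that $G$ belongs to no such pattern, and let $\{G_1,G_2\}$ be one. Apply Lemma 15 to the graph with edges $GG_1$ and $GG_2$. All three children lie in components, hence in the same one. This contradicts (2).

**The partition.** Call two outer children **exclusive** if no pattern contains both. It suffices to examine patterns of size at most four: start with a pattern of size two containing the first child, and apply Lemma 12 to the second.

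Call two outer children **apart** if some pattern of size at most four meets $O$ in exactly these two. When $A$ is open, call a child $H\notin O$ **idle** if there is a pattern $\{G,\omega,H,H'\}$ with $G\in O$ and $H'\notin O$. Let $J_0$ be the set of children that are neither outer nor idle.

A **coincidence** consists of an up state $x\in\mathcal H(G)$ and a down state $x'\in\mathcal H(G')$ of the same level, where $G$ and $G'$ are different outer children. The states $N_G[x]$ and $N_{G'}[x']$ are whole and sharp on $A$, and their weights add up to $2L_A$. By Lemma 8 and (G2), the nonempty set
$$\Sigma=N_G[x]\,\triangle\,N_{G'}[x']$$
is the same for all coincidences.

If there is a coincidence and $\Sigma$ meets an outer child, let $G_0$ be such a child. Otherwise let $G_0$ be any outer child. Let $C_0$ be an inclusionwise maximal subset of $O$ that contains $G_0$ and has no two members apart. Define $\Gamma$ by joining

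- every two exclusive children;
- every two members of $C_0$;
- $\omega$ to every child outside $O$, and $G_0$ to every member of $J_0$.

Edges of the last kind occur only when $A$ is open. We take $\mathcal C$ to be the set of connected components of $\Gamma[O]$, and put
$$I=\{G\in J_0:\hat v_G(n_G)\equiv L_A\pmod 2\}.$$
Since $L_A=v_A(N_{G_0})$, all of this can be computed in polynomial time.

**Claim 16.** *No pattern has a perfect matching in $\Gamma$.*

*Proof.* Suppose that the pattern $P$ has one. It uses no edge between exclusive children, so $P\cap O\subseteq C_0$.

If $A$ is closed, take a pattern $\{G_0,H\}$. Then $H\notin C_0$. Exchanging towards $P$ at $H$, by Lemma 12, gives the empty pattern or a pattern of size two inside $C_0$. Neither exists.

If $A$ is open, let $H\notin O$ be matched to $\omega$. Every other child in $P\setminus O$ is matched to $G_0$, and so it lies in $J_0$. Exchange from $\{G_0,\omega\}$ towards $P$ at $H$. We obtain $\{H,\omega\}$, or a pattern $\{G_0,\omega,H,H'\}$ with $H'\in C_0\cup J_0$. Then $H$ is outer, or two members of $C_0$ are apart, or a member of $J_0$ is idle. Each is a contradiction. □

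By Lemma 15 there is a barrier for $\Gamma$. Choose one with the largest number of components.

**Claim 17.** *This barrier has $J=J_0$, and its components are the members of $\mathcal C$.*

*Proof.* A child outside $O$ is joined to $\omega$, so it lies in no component. Thus the components partition $O$. A member of $J_0$ is joined to two different classes, so it lies in $J$. By (2), idle children do not lie in $J$. Hence $J=J_0$.

Again by (2), children that are apart lie in different components. The component containing $G_0$ contains $C_0$, and so it equals $C_0$ by maximality. It remains to show that any two children in another component $C$ are exclusive.

Suppose not. By (2) and Lemma 13, some $X\in\mathcal X$ has a pattern of size four with at least two holes in $C$. Since $X$ has $4-\varepsilon$ holes, we have $o(X)\le2-\varepsilon$. So equality holds throughout (2).

Let $\bar Q_C\subseteq\bar V_C$ be the subspace whose complements complete the part of $X$ outside $C$ to a complement of $\bar Q$, as in Lemma 6. Because $X$ maximizes $D$, its part on $C$ maximizes $\deg_{\bar K_C}$ among the complements of $\bar Q_C$. By (P3), one of the following holds:

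(i) $X$ has three holes in $C$, and $\bar Q_C=\bar K_C$;

(ii) $X$ has two holes in $C$, and $\bar Q_C$ is adjacent to $\bar K_C$.

We show that some feasible $X'$ agrees with $X$ outside $C$ and has two fewer holes. In case (i), use the part of $N_G$ on $C$, for any $G\in C$.

In case (ii), suppose that there is no such $X'$. The edges of $\Gamma[C]$ join exclusive children, so Lemma 15 applies to the system $(\bar V_C,\bar Q_C)$ and the graph $\Gamma[C]$. By (2), the resulting barrier has at least two components. By (P4), its potential $D_C$ satisfies $D_C\le\deg_{\bar K_C}-1$. Substituting this barrier for $C$ gives a barrier for $\Gamma$ with more components, a contradiction.

By Lemma 13 we may take $X'\in\mathcal X$. Both $X$ and $X'$ represent graded complements of $\bar Q$. So at each level, the number of up parts minus the number of down parts within $C$ is the same for both. Since $X'$ has more such parts in total, it has an up part and a down part of the same level in $C$. This is a coincidence, on children $G,G'\in C$ say.

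The space $\bar N_{G'}$ attains the bound (6), and its part on $C$ is a complement of $\bar K_C$. By the argument that gave (i), this part can be replaced by any other complement of $\bar K_C$. Thus $N_{G'}$ remains sharp when its part on $C$ is replaced by that of $N_G$. By Lemma 8, the resulting state equals $N_G$.

Therefore $N_G$ and $N_{G'}$ agree outside $C$, and $\Sigma$ lies within $C$. This forces $G_0\in C$, contrary to $C\ne C_0$. □

**Validity of the step.** Choose $K_C\subseteq V_C$ with initial subspace $\bar K_C$. Assertion (b) of Theorem 10 follows from the discussion after (6), and assertion (c) follows from (2).

For (a), let $D'$ be obtained from $D$ by using zero on $J\setminus I$. By Lemma 9(a), all levels of a child have the same parity. For outer children and members of $I$, this is the parity of $L_A$. For members of $J\setminus I$, it is the other parity.

Since $\bar K_A$ is graded, the maximization in (6) splits over the two parities. The contribution of $J\setminus I$ is at least its value on $\bar N_{G_0}$, which is zero. Hence $L(D',\bar K_A)\le-1$.

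Let $p'_A$ be the potential after the step. By its definition, there is a basis adapted to $p_A$ and $p'_A$ in which
$$p'_A(Y)=p_A(Y)+D'(Y)$$
for all subsets $Y$. Among the subsets that are optimal for $(p_A,K_A)$, choose $Y$ maximizing $D'$. Consider a single exchange that turns $Y$ into another complement of $K_A$.

- If $p_A$ is unchanged, then $D'$ does not increase.
- If $p_A$ decreases by one, the two vectors have levels of different parity. One of them has level zero in $D'$, so $D'$ increases by at most one.
- If $p_A$ decreases by at least two, then $D'$ increases by at most two.

No exchange increases $p'_A$, so $Y$ is optimal for $(p'_A,K_A)$. This gives $L'_A\le L_A-1$.

The state $N_{G_0}$ has new value $L_A-1$. Thus equality holds, and $N_{G_0}$ is optimal for both potentials. If $A$ is not the root, Lemma 4(b) gives
$$p'_A[K_A,y_A-1]\le p_A[K_A,y_A].$$
This proves Theorem 10, and with it Theorem 1. □
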